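# Ascending Auctions for Graphical Valuations and Other Linear Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Candogan, Ozdaglar and Parrilo gave a descending auction with bidder-specific graphical prices that implements the VCG outcome for monotone, integer-valued graphical valuations whose weights have a known upper bound. We show that the same pricing rule supports an ascending auction. More generally, let the valuations be nonnegative, integer-valued members of any known $d$-dimensional linear space of set functions. Our auction quotes prices from that space, starts at zero, and asks each bidder for one bundle per round. It determines the VCG outcome within $2\bar v+d+2$ rounds, where the largest bundle value $\bar v$ need not be known. One further round, in which prices are marked down, ends the auction at a pricing equilibrium and makes truthful bidding an ex-post perfect equilibrium.

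For the complete value graph on $N$ items and at least three bidders, we prove that a deterministic ascending auction that reaches a pricing equilibrium with no markdown needs a price space of dimension at least $2^N/(N+1)-1$. For monotone graphical valuations, one coupon per bidder, deducted from graphical prices, avoids this bound. Finally, no deterministic ascending auction with anonymous nonnegative prices determines the VCG outcome from demand reports for all graphical valuations.

## 1 Introduction

In an ascending auction the seller opens at low prices and raises them in response to the bundles that bidders request. When items can be both complements and substitutes, such auctions can reach the efficient allocation and the Vickrey–Clarke–Groves (VCG) payments by maintaining a separate price for every bidder and every bundle (Mishra and Parkes, 2007). The number of prices is then exponential in the number of items.

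Candogan, Ozdaglar and Parrilo (2014) showed that far fewer prices suffice for graphical valuations, in which the value of a bundle is a sum of node and edge weights in a value graph. Their main auction result (Theorem 3.3 there) uses one price per bidder for each node and each edge. The auction ends at a pricing equilibrium and implements the VCG outcome at an ex-post perfect equilibrium. However, its prices descend from a known upper bound on the weights, and bidders report their entire demand sets. Its analysis keeps every price coefficient above the corresponding weight, which is not possible when prices open at zero.

Our main result, Theorem 3.1, combines compact prices with an ascending path. It has the equilibrium and incentive conclusions of the descending auction and, on every value graph, the same pricing rule. We retain the assumption of integer values, and improve on that auction in four ways.

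- Prices ascend from zero until the VCG outcome is determined. They fall only in a single closing round, which can be omitted if ex-post implementation is all that is required.
- No bound on the weights is needed, and valuations need only be nonnegative rather than monotone.
- A bidder names one bundle per round and answers one yes-or-no question at the close.
- The valuations may lie in any known linear space of set functions, and all prices lie in the same space.

The difficulty is that a compact price cannot be raised on one bundle alone. Each increase also falls on bundles about which nothing is known, and a bundle that has been priced out never returns. We handle this by arranging that the bundles that are still free form a face of a polyhedral cone. The auctioneer gives up one dimension of this face only after the bids have supplied an equation to replace it.

We then ask whether the markdown and the bidder-specific prices can be removed. For the complete value graph and at least three bidders, a deterministic ascending auction that ends at a pricing equilibrium needs prices of degree at least $N-1$, spanning a space of exponential dimension (Theorem 4.1). Thus the direction of the price path makes an exponential difference to the size of a linear pricing rule. A slightly nonlinear rule avoids this cost: for monotone valuations, graphical prices less one coupon per bidder give an auction that ascends all the way to equilibrium (Theorem 4.2). In contrast, anonymous ascending prices fail to determine VCG payments already with six items and six bidders (Theorem 4.3).

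**Outline:** Section 2 sets out the model. Section 3 presents the auction and the main theorem, together with a memoryless price rule for the complete graph. Section 4 treats the markdown and anonymous prices. Section 5 lists open questions. The proofs are in the appendix.

**Related literature:** Ascending auctions with bidder-specific bundle prices were developed by Parkes and Ungar (2000), Ausubel and Milgrom (2002), de Vries et al. (2007), and Mishra and Parkes (2007). The last of these obtains VCG payments for general valuations, and we use its termination condition and payment formula. Simpler ascending formats exist for special substitutes preferences; Davis et al. (2026) give a recent example. Baranov (2018) handles general valuations with anonymous item prices, but also asks bidders to state value differences. Our auctions use demand information only.

Gul and Stacchetti (2000) showed that ascending anonymous item prices cannot determine VCG payments for gross substitutes. Blumrosen and Nisan (2010) showed that, for general valuations, ascending auctions need both nonadditive and bidder-specific prices to find an efficient allocation. Ben-Zwi and Newman (2023) give an impossibility result for reaching equilibrium with submodular bidders. Our lower bounds follow this line of work in exploiting the irreversibility of price increases. They allow nonadditive prices and use only graphical valuations.

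For graphical valuations, Candogan et al. (2015) design an item-price auction for sign-consistent trees, and Candogan et al. (2018) show that anonymous graphical pricing equilibria need not exist. Brandenburg et al. (2021) obtain anonymous graphical equilibria on the complete graph when the seller need not maximize revenue. Abernethy et al. (2016) analyze auctions with polynomial prices that may move in both directions, and Lahaie and Lubin (2025) enlarge the polynomial as the auction proceeds. Valuations of bounded degree can be elicited with few queries when there is no restriction on the order of queries (Lahaie and Parkes, 2004; Conitzer et al., 2005). What is new here, to our knowledge, is elicitation along one ascending path that stays inside the space of valuations.

## 2 Model and Preliminaries

The items are $\mathcal N=\{1,\dots,N\}$ and the bidders are $\mathcal M=\{1,\dots,M\}$. Valuations and price functions are real functions on $2^{\mathcal N}$ that vanish at $\emptyset$. A bidder's payoff is her value minus her payment, and it is zero if the auction never ends.

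**Assumption 2.1.** The auctioneer knows a linear space $V$ of such functions, of dimension $d$. Every valuation $v^m$ belongs to $V$ and takes nonnegative integer values.

Let $\bar v=\max_{m,S}v^m(S)$. The auctioneer does not know $\bar v$. A valuation is *monotone* if $v(S)\le v(S')$ whenever $S\subseteq S'$. We assume monotonicity only where stated.

Write $x_i$ for the indicator that a bundle contains item $i$, and $x_T=\prod_{i\in T}x_i$. Let $\Delta$ be a family of nonempty sets of items that is closed under taking nonempty subsets. Then $V_\Delta=\operatorname{span}\{x_T:T\in\Delta\}$ has dimension $|\Delta|$.

**Definition 2.1 (Graphical valuations and prices).** Let $G=(\mathcal N,E)$ be a graph. A valuation or price function is *graphical* with respect to $G$ if it belongs to $V_\Delta$, where $\Delta$ consists of the singletons and the edges. In this case $d=N+|E|$.

General families $\Delta$ give the additively decomposable valuations of Candogan et al. (2014). Assumption 2.1 also covers other compact models. For example, graphical valuations plus an arbitrary function of bundle size form a space of dimension at most $2N+|E|$.

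At prices $p^m$, bidder $m$ has *surplus* $v^m(S)-p^m(S)$ from bundle $S$. She *demands* the bundles of maximum surplus. An *allocation* to a set $\mathcal L$ of bidders assigns them disjoint bundles. It is *efficient* if it attains the maximum total value, denoted $W(\mathcal L)$. A *VCG outcome* is an efficient allocation to $\mathcal M$ with payments that leave each bidder $m$ the payoff $W(\mathcal M)-W(\mathcal M\setminus\{m\})$.

**Definition 2.2 (Pricing equilibrium).** Prices $(p^m)$ and an allocation $(A^m)$ form a *pricing equilibrium* for $\mathcal L$ if each $m\in\mathcal L$ demands $A^m$, and $(A^m)$ maximizes the revenue $\sum_{m\in\mathcal L}p^m(A^m)$ over allocations to $\mathcal L$. The prices are *universal equilibrium prices* if they are part of a pricing equilibrium for $\mathcal M$ and for every $\mathcal M\setminus\{m\}$.

These notions follow Bikhchandani and Ostroy (2002) and Mishra and Parkes (2007). For graphical valuations, universal equilibrium prices that are graphical correspond to the "special optimal solutions" of Candogan et al. (2014). An equilibrium allocation maximizes both total surplus and revenue. It therefore maximizes their sum, and so is efficient.

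**Definition 2.3 (Ascending prices).** The prices $p^m_1,p^m_2,\dots$ quoted in successive rounds are *ascending* if $0\le p^m_1(S)\le p^m_2(S)\le\cdots$ for every bidder $m$ and bundle $S$.

This condition concerns the total price of each bundle. A pair discount may deepen if the item prices rise enough to offset it.

## 3 Ascending Auctions with Compact Prices

We first reduce auction design to a problem about a single bidder. We then solve that problem for every space $V$, and give a simpler solution for the complete graph.

### 3.1 Clocks and Ex-post Perfect Equilibrium

Bidders move simultaneously in each round. A bidder is *truthful* if she always names a demanded bundle, names $\emptyset$ whenever it is demanded, and answers questions about her demand correctly. She may break other ties arbitrarily.

**Definition 3.1 (Ex-post and ex-post perfect equilibrium).** Truthful bidding is an *ex-post equilibrium* if, for every profile of valuations, no bidder gains by deviating while the others are truthful. It is an *ex-post perfect equilibrium* if this also holds in the continuation after every history, including histories with untruthful bids.

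A *clock* is a deterministic rule that, given one bidder's past bids, either quotes her a price function or stops and outputs a member of $V$. It is *exact* for a class of valuations if, for each valuation $v$ in the class:

- **(E1)** when the bidder is truthful from the start, the clock stops and outputs $v$;
- **(E2)** after any finite sequence of bids, truthful bidding makes the clock stop.

Table 1 turns a clock into an auction.

---

**Table 1: The auction built from a clock.**

**S1 (Start):** Start a separate copy of the clock for each bidder.

**S2 (Bidding rounds):** In each round, every running clock quotes prices and its bidder names one bundle. Continue until all clocks have stopped. Let $p^m$ be the output of bidder $m$'s clock.

**S3 (Allocations):** At the prices $(p^m)$, choose a revenue-maximizing allocation $A_0$ to $\mathcal M$, and a revenue-maximizing allocation $A_k$ to $\mathcal M\setminus\{k\}$ for each $k$.

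**S4 (Closing round):** Quote $p^m$ to each bidder $m$. Ask whether she demands all of the bundles $A_0^m$ and $A_k^m$, $k\ne m$. If anyone says no, return to S1.

**S5 (Outcome):** Allocate according to $A_0$, and charge each bidder $m$ the amount $\sum_{k\ne m}\big(p^k(A_m^k)-p^k(A_0^k)\big)$.

---

The *abridged auction* omits S4.

**Lemma 3.1.** *Suppose that the clock is exact for the class of valuations under consideration.*

*(i) If the auction ends and the answers in its last round are truthful, then the final prices are universal equilibrium prices.*

*(ii) Truthful bidding is an ex-post perfect equilibrium. From the start of the auction it gives a VCG outcome with no return to S1.*

*(iii) In the abridged auction, truthful bidding is an ex-post equilibrium and gives a VCG outcome.*

This lemma is an adaptation of known arguments. The use of a restart, together with payments that depend only on the last round, is taken from Candogan et al. (2014). Our contribution lies in the clocks.

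### 3.2 An Ascending Auction Format

We may replace $V$ by the span of its nonnegative members, since this subspace contains every valuation allowed by Assumption 2.1. Choose a basis $f_1,\dots,f_d$ of nonnegative functions, and put

$$\phi(S)=(f_1(S),\dots,f_d(S)),\qquad C=\operatorname{cone}\{\phi(S):S\subseteq\mathcal N\}.$$

The members of $V$ are exactly the linear functions of $\phi(S)$. The cone $C$ spans $\mathbb R^d$, and it is pointed because it lies in the nonnegative orthant.

The clock maintains a face $F$ of $C$. We call a bundle $S$:

- *null* if $\phi(S)=0$ (for graphical valuations, only $\emptyset$ is null);
- *free* if $\phi(S)\in F$;
- *known* if $\phi(S)$ is in the affine hull of $\phi(S_1),\phi(S_2),\dots$, where $S_1,S_2,\dots$ are the bids recorded so far.

On the known bundles the clock maintains a function $g$ that is affine in $\phi(S)$. Under truthful bidding, $g(S)$ will equal $v(S)-v(S_1)$. All choices in Table 2 are made by some fixed rule.

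---

**Table 2: The facet clock.**

**P1 (Initialize):** Set $t=1$, $p_1=0$ and $F=C$.

**P2 (Record):** Quote $p_t$ and receive a bid $S_t$. If $t=1$, set $g(S_1)=0$. If $t>1$ and $S_t$ was not known before, set
$$g(S_t)=\lfloor\sigma_{t-1}+p_t(S_t)\rfloor .$$
Extend $g$ affinely to all bundles now known, and set $\sigma_t=g(S_t)-p_t(S_t)$.

**P3 (Stop?):** If $S_t$ is null, stop. Output the member of $V$ that vanishes on the free bundles and equals $g(S_r)-g(S_t)$ at every bid $S_r$. If there is none, output $0$.

**P4 (Shrink):** While some known, non-null bundle $S$ is free, replace $F$ by a facet of $F$ that does not contain $\phi(S)$.

**P5 (Raise):** Choose $q\in V$ that is zero on the free bundles and positive on all others. Set $p_{t+1}=p_t+s_tq$, where
$$s_t=\max_{S\text{ known, non-null}}\frac{g(S)-p_t(S)-\sigma_t+\tfrac12}{q(S)}.$$
Increase $t$ by one and go to P2.

---

**Step P2:** The bidder's maximum surplus falls by at most $1/2$ between rounds. Her bid therefore places its relative value in an interval of length $1/2$, and integrality identifies that value.

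**Step P4:** Before a known bundle can be charged for, it must leave the free face. Passing to a facet loses exactly one dimension, and the known bundle supplies the missing equation.

**Step P5:** The increment reduces the best surplus among known, non-null bundles by exactly $1/2$. The next bid either shows that the bidder's surplus has fallen by this amount, enlarges the affine hull, or stops the clock.

**Theorem 3.1.** *Let Assumption 2.1 hold, and run the auction of Table 1 with the facet clock. Every quoted price function belongs to $V$, and the following hold.*

*(i) If the auction ends and the answers in its last round are truthful, then the final prices are universal equilibrium prices.*

*(ii) Truthful bidding is an ex-post perfect equilibrium and gives a VCG outcome.*

*(iii) Under truthful bidding, prices ascend from zero during at most $2\bar v+d+2$ bidding rounds. One closing round follows, in which no price rises, and the auction then ends.*

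*(iv) The abridged auction has ascending prices on every history, and implements a VCG outcome at the truthful ex-post equilibrium.*

For a value graph $G$, each bidder thus faces $N+|E|$ price parameters, placed on the nodes and edges of $G$. Parts (i) and (ii) correspond to the two conclusions of Theorem 3.3 of Candogan et al. (2014).

Theorem 3.1 does not improve on the descending auction in every respect. Our round bound depends on the largest bundle value, whereas that auction needs a number of rounds proportional to its bound on the weights. Our clock elicits the whole valuation, and its intermediate prices need not be monotone in the bundle. We also make no claim that facets can be computed efficiently. The clocks of Sections 3.3 and 4.2 avoid facet computations. In every case, S3 requires solving winner determination problems, as the descending auction's termination test does.

### 3.3 A Memoryless Rule for the Complete Graph

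For $k\ge1$, let $V_k=\operatorname{span}\{x_T:1\le|T|\le k\}$. The space $V_2$ corresponds to the complete value graph and contains every graphical valuation. Define the *head* of a nonempty bundle $S$ to be its $\min(k,|S|)$ lowest-numbered items.

The *markup clock* quotes $p=\sum_Tp_Tx_T$, with all coefficients initially zero. After a nonempty bid, it adds $1/2$ to the coefficient of the head of that bid. It stops at the bid $\emptyset$. Its output is found by solving a triangular linear system, described in the appendix.

**Theorem 3.2.** *The markup clock is exact for monotone, integer-valued valuations in $V_k$. Under truthful bidding it stops within $2\bar vd+1$ rounds, where $d=\dim V_k$. Hence, for these valuations, Theorem 3.1 holds with the markup clock and this round bound. Every individual price coefficient is nonnegative and nondecreasing while the clock runs.*

For $k=2$, the auctioneer raises the markup on the first two items of the bid, or the item price if the bid is a single item. No pair discount is offered while the clock runs, even when items are substitutes.

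## 4 Limits of Ascending Prices and an Alternative Pricing Rule

For the lower bounds, a *demand-based auction* is any deterministic procedure that quotes price functions in rounds, receives each bidder's entire true demand set, and stops after finitely many rounds. Its prices and its outcome depend only on the reports received. Such a procedure can simulate single-bundle bids and the closing question.

### 4.1 Clearing the Market without a Markdown

In an *$\varepsilon$-pricing equilibrium*, each bidder's surplus and the seller's revenue are within an additive $\varepsilon$ of their maxima.

**Theorem 4.1.** *Let $N\ge2$, $M\ge3$ and $\varepsilon\ge0$. Consider a demand-based auction with ascending, bidder-specific prices from a linear space $U$. Suppose that its last prices are part of an $\varepsilon$-pricing equilibrium for every profile of monotone, integer-valued graphical valuations on the complete graph. Then*

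$$\dim U\ \ge\ \frac{2^N}{N+1}-1,$$

*and $U$ contains a multilinear polynomial of degree at least $N-1$.*

In particular, for $N\ge4$ and $M\ge 3$, graphical prices cannot always clear the market without a decrease. This holds even if incentives are ignored. By Theorem 3.1, a single round of decreases reduces the required dimension to $N(N+1)/2$.

The proof considers bidders who all appear to want the same set $T$. The auctioneer must eventually raise the price of $T$ for one of them. At that time, any bundle that misses two items of $T$ might be worthless to this bidder and yet be assigned to her in an efficient allocation. All such bundles must therefore remain cheap.

### 4.2 Graphical Prices with a Coupon

**Definition 4.1 (Coupon prices).** A *coupon price* over $V$ is a function $p(S)=\max\{q(S)-c,0\}$, with $q\in V$ and $c\ge0$.

Here $q$ is a list price and $c$ is a coupon that cannot be exchanged for cash. The rule has $d+1$ parameters per bidder. It is suggested by the auctions of Ausubel and Milgrom (2002) and Mishra and Parkes (2007), whose truthful price paths equal values less a constant, truncated at zero. We need to generate such prices from single-bundle bids in few rounds.

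Let $v\in V_\Delta$. Expanding $v$ in the variables $1-x_i$ gives numbers $u_T$ such that the *loss* from taking $S$ instead of $\mathcal N$ is

$$\ell(S):=v(\mathcal N)-v(S)=\sum_{T\in\Delta:\ T\cap S=\emptyset}u_T. \tag{1}$$

The next clock keeps a level $\tau$ and a family $K\subseteq\Delta$ of sets whose coefficients $u_T$ it has recorded. A bundle $S$ is *settled* if every $T\in\Delta$ disjoint from $S$ belongs to $K$. For such a bundle the clock computes $\ell(S)$ from (1) and the recorded coefficients.

---

**Table 3: The coupon clock.**

**Q1 (Initialize):** Set $\tau=0$ and $K=\emptyset$.

**Q2 (Stop?):** If $K=\Delta$, output the function $S\mapsto\sum_{T\in\Delta:\,T\cap S\ne\emptyset}u_T$.

**Q3 (Quote):** Price each settled bundle $S$ at $\max\{\tau-\ell(S),0\}$ and every other bundle at zero. Receive a bid.

**Q4 (Update):** If the bid is settled, add $1/2$ to $\tau$. Otherwise take an inclusion-minimal $T\in\Delta\setminus K$ disjoint from the bid, record
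$$u_T=\lfloor\tau\rfloor-\sum_{\emptyset\ne T'\subsetneq T}u_{T'},$$
and add $T$ to $K$. Go to Q2.

---

**Theorem 4.2.** *Let the valuations be monotone, integer-valued members of $V_\Delta$, and run the auction of Table 1 with the coupon clock. Conclusions (i) and (ii) of Theorem 3.1 hold. Under truthful bidding, the auction ends within $2\bar v+|\Delta|+1$ rounds. Its prices are then coupon prices over $V_\Delta$, and they ascend from zero throughout, including in the closing round.*

Thus, for monotone integer-valued graphical valuations on any graph, $N+|E|+1$ parameters per bidder suffice for an ascending auction that clears the market. This is consistent with Theorem 4.1, because coupon prices do not form a linear space.

### 4.3 Anonymous Prices

Prices are *anonymous* if all bidders face the same price function in each round.

**Theorem 4.3.** *With six items and six bidders, no demand-based auction with ascending anonymous prices produces a VCG outcome for every profile of monotone, integer-valued graphical valuations on the complete graph. This holds even if every bundle has its own price.*

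Candogan et al. (2014) ask how widely anonymous graphical prices permit implementation. Theorem 4.3 rules them out for ascending implementation of the VCG outcome on the whole graphical class. The obstruction concerns payments. The theorem does not say that the efficient allocation itself cannot be found.

## 5 Conclusions

For nonnegative integer valuations in a known linear space, ascending prices from the same space determine the VCG outcome. Ending at a pricing equilibrium is a stronger requirement. For monotone integer graphical valuations it can be met with one markdown, or with one coupon per bidder. On the complete graph with at least three bidders, a deterministic ascending auction with a linear pricing rule needs exponentially many parameters. Three questions remain open.

**Computation on sparse graphs:** Is there, for every value graph, an exact ascending clock with polynomial-time updates whose prices are graphical on that same graph? The markup clock uses all pairs, and the coupon clock uses a truncation.

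**Anonymous prices:** Can anonymous ascending prices find an efficient allocation for all graphical valuations? Can anonymous, nonnegative descending prices find the VCG outcome?

**Privacy:** Our clocks recover entire valuations. It would be useful to know how much less an ascending auction with compact prices can reveal on a given instance.

## A Proofs

**Proof of Lemma 3.1.** (i) The allocations in S3 maximize revenue. Truthful affirmative answers in S4 say that every bidder demands her bundle in each of them. These are the conditions of Definition 2.2.

(ii) Fix a bidder $m$. Suppose that the auction ends at prices at which every $k\ne m$ demands both $A_0^k$ and $A_m^k$. Then $A_m$ is an equilibrium allocation for $\mathcal M\setminus\{m\}$, so it is efficient for those bidders. Also,
$$p^k(A_m^k)-p^k(A_0^k)=v^k(A_m^k)-v^k(A_0^k)\qquad(k\ne m).$$
The payoff of $m$ is therefore

$$\sum_{k\in\mathcal M}v^k(A_0^k)-W(\mathcal M\setminus\{m\}). \tag{2}$$

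Take any history at which the auction has not ended, and suppose that everyone is truthful from then on. By (E2), the running clocks stop. The closing round either ends the auction or restarts it. After a restart, (E1) gives $p^k=v^k$ for all $k$. Every bundle is then demanded, so the auction ends. In both cases the last answers are truthful, and $A_0$ is efficient by (i). By (2), bidder $m$ receives $W(\mathcal M)-W(\mathcal M\setminus\{m\})\ge0$.

If $m$ alone deviates, either the auction never ends and she receives zero, or it ends with truthful answers from the others and she receives (2). Neither exceeds her truthful payoff. When all bidders are truthful from the start, (E1) shows that there is no restart.

(iii) A bidder's clock depends only on her own bids. If the bidders other than $m$ are truthful, their outputs are their valuations, and at these prices they demand all bundles. Thus (2) holds whenever the auction ends. If $m$ is also truthful, then $A_0$ is efficient, so (2) is nonnegative and as large as possible. ∎

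**Proof of Theorem 3.1.** We show that the facet clock is well defined and ascending on every history, and then that it is exact.

*Properties that hold on every history.* Step P2 assigns a new value only at a point outside the current affine hull. Hence $g$ always has a unique affine extension to the enlarged hull.

Every face $F\ne\{0\}$ of $C$ is a pointed polyhedral cone, so its facets intersect in $\{0\}$. (The only facet of a ray is $\{0\}$.) The facet required in P4 therefore exists. The loop ends because each pass lowers $\dim F$.

At all times,

$$\operatorname{span}F+\operatorname{span}\{\phi(S_1),\dots,\phi(S_t)\}=\mathbb R^d. \tag{3}$$

This holds initially because $F=C$. Suppose that P4 replaces $F$ by a facet $F'$ that misses $\phi(S)\in F$. Since $F\cap\operatorname{span}F'=F'$, the vector $\phi(S)$ is outside $\operatorname{span}F'$. As $\dim F'=\dim F-1$, it follows that $\operatorname{span}F=\operatorname{span}F'+\mathbb R\phi(S)$. The bundle $S$ is known, so (3) is preserved.

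The face $F$ is generated by the vectors $\phi(S)$ of the free bundles. By (3), at most one member of $V$ satisfies the conditions in P3.

A face of a face of $C$ is a face of $C$, and every face of a polyhedral cone is exposed. The function $q$ in P5 therefore exists. After P4, it is positive on all known, non-null bundles. These include $S_t$, so $s_t\ge1/(2q(S_t))>0$. Thus prices ascend from zero and stay in $V$. Since $F$ only shrinks, every free bundle has price zero. Finally, the definition of $s_t$ gives

$$\max_S\big(g(S)-p_{t+1}(S)\big)=\sigma_t-\tfrac12, \tag{4}$$

where $S$ ranges over the non-null bundles known at the end of round $t$.

*The recorded values are correct.* Let a bidder with valuation $v$ be truthful from the start, and let $\pi_t$ be her maximum surplus in round $t$. We claim that after P2,

$$g(S)=v(S)-v(S_1)\ \text{ for all known }S,\qquad \sigma_t=\pi_t-v(S_1). \tag{5}$$

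This holds for $t=1$. Assume that it holds in round $t$ and that the clock continues. By (4), some bundle has surplus $\pi_t-\frac12$ at $p_{t+1}$. Prices ascend, so $\pi_t-\frac12\le\pi_{t+1}\le\pi_t$. Since $S_{t+1}$ is demanded,

$$\sigma_t+p_{t+1}(S_{t+1})-\tfrac12\ \le\ v(S_{t+1})-v(S_1)\ \le\ \sigma_t+p_{t+1}(S_{t+1}).$$

The middle term is an integer, so it is the floor of the right-hand side. Thus $g(S_{t+1})$ is correct if it is newly assigned. Otherwise it is correct by induction. The function $v(S)-v(S_1)$ is affine in $\phi(S)$, so the extension of $g$ is correct too. The formula for $\sigma_{t+1}$ follows, which proves (5).

*Number of rounds.* Consider a round $t\ge2$ with a non-null bid. If the bid was already known, then (4) and (5) give $\pi_t\le\pi_{t-1}-\frac12$. The sequence $\pi_t$ is nonincreasing and lies in $[0,\bar v]$, so there are at most $2\bar v$ such rounds. If the bid was not known, the affine hull gains a dimension, which happens at most $d$ times. Counting the first round and the stopping round gives at most $2\bar v+d+2$ rounds.

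*Property (E1).* In the last round a null bundle $S_t$ is demanded, so $\pi_t=0$. Hence

$$v(S)\le p_t(S)\quad\text{for all }S. \tag{6}$$

Free bundles have price zero and $v\ge0$, so $v$ vanishes on them. By (5) and $v(S_t)=0$, we have $v(S_r)=g(S_r)-g(S_t)$ for every $r$. Thus $v$ satisfies the conditions in P3, and by uniqueness it is the output.

*Property (E2).* Suppose that the clock runs forever after some history, although the bidder is truthful from then on. Eventually the affine hull stops growing. From that point $g$ is fixed and all bids are known and non-null. By (4), $\sigma_t$ falls by at least $1/2$ per round. Hence $p_t(S_t)=g(S_t)-\sigma_t\to\infty$. This is impossible, because a demanded bundle costs at most its value.

The clock is therefore exact, and its output always lies in $V$. Lemma 3.1 gives (i), (ii), the incentive claim in (iv), and the absence of restarts under truthful bidding. The round bound and the ascending property were shown above. By (6), the closing prices $v^m$ are at most the last clock prices. ∎

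**Proof of Theorem 3.2.** A truthful nonempty bid $S$ has positive surplus. If its head is $T$, then $p_T\le p(S)<\bar v$, because all coefficients are nonnegative. Under truthful bidding each coefficient is therefore raised at most $2\bar v$ times, after any history. This proves (E2) and the round bound.

We next define the output. Let the bids be $S_1,\dots,S_n=\emptyset$, and let $p_t$ denote the price function in round $t$. Set $y_1=0$ and
$$y_{t+1}=\lfloor y_t-p_t(S_t)+p_{t+1}(S_{t+1})\rfloor .$$
For each $T$ with $1\le|T|\le k$, define a bundle $B_T$ and a number $b_T$ as follows.

1. If $T$ is the head of some bid, let $S_t$ be the first such bid. Set $B_T=S_t$ and $b_T=y_t-y_n$.
2. Otherwise, let $S_t$ be the first bid contained in $T$, which exists because $S_n=\emptyset$. Set $B_T=T$ and $b_T=y_t-y_n$.

In both cases the head of $B_T$ is $T$. The output is the function $\sum_Rw_Rx_R\in V_k$ that solves

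$$\sum_{R\subseteq B_T,\ 1\le|R|\le k}w_R=b_T\qquad\text{for all }T. \tag{7}$$

To see that (7) has a unique solution, order the index sets by decreasing size, and sets of equal size by increasing sum of their elements. Let $R\subseteq B_T$ be an index set other than $T$. If $|T|<k$, then $B_T=T$, so $|R|<|T|$. If $|T|=k$, then either $|R|<k$ or $R$ has a larger sum than $T$. In all cases $R$ comes after $T$. The system is thus triangular with unit diagonal.

For (E1) it remains to show that $b_T=v(B_T)$ under truthful bidding. No bundle price rises by more than $1/2$ per round, so the maximum surplus falls by an amount in $[0,1/2]$. The rounding argument used for (5) gives $y_t=v(S_t)-v(S_1)$. Hence $y_t-y_n=v(S_t)$, which settles case 1.

In case 2, suppose that a bid before $S_t$ had head $R\subseteq T$. Then $R\ne T$, so $|R|<k$. That bid must then be $R$ itself, contrary to the choice of $S_t$. Hence all subsets of $T$ have price zero in round $t$. Since $S_t$ is demanded, $v(S_t)\ge v(T)$. Monotonicity gives the reverse inequality, so $b_T=v(T)$.

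The clock is exact, and Lemma 3.1 applies. The last bid is $\emptyset$, so (6) holds as before. ∎

**Proof of Theorem 4.1.** Fix $T\subseteq\mathcal N$ with $|T|\ge2$. We first show that there is $h_T\in U$ with

$$h_T(T)=1,\qquad h_T(S)=0\ \text{ whenever }|T\setminus S|\ge2. \tag{8}$$

Let $L>2\varepsilon$ be a positive integer. Let $\mathcal P$ be the set of profiles of monotone, integer-valued graphical valuations in which:

- bidders $4,\dots,M$ have the zero valuation;
- for $m=1,2,3$, the value $v^m(S)$ depends only on $S\cap T$, and $v^m(S)\le v^m(T)-L$ whenever $S\not\supseteq T$.

The construction below shows that $\mathcal P$ is nonempty.

Suppose that $m\le3$ and $p^m(T)<L/2$. Prices are nonnegative, so every bundle that does not contain $T$ has surplus more than $L/2>\varepsilon$ below that of $T$. Bidder $m$ therefore demands exactly the cheapest supersets of $T$, whichever profile in $\mathcal P$ is the true one.

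While all three bidders face a price below $L/2$ for $T$, the auction thus runs identically on all of $\mathcal P$. It cannot stop at such prices, because an $\varepsilon$-pricing equilibrium would have to give $T$ to all three. Hence there is a first round in which some bidder $m\le3$ faces a price function $q_L\in U$ with $q_L(T)\ge L/2$. The round, the bidder $m$ and the function $q_L$ can be taken to be the same for all profiles in $\mathcal P$.

Now fix $S$ with $|T\setminus S|\ge2$, and choose distinct $i,j\in T\setminus S$. For $a\in T$, put
$$z_a=x_a\sum_{r\in T\setminus\{a\}}x_r .$$
This function equals $|T|-1$ on supersets of $T$ and is at most $|T|-2$ elsewhere. Let $k,l$ be the other two bidders in $\{1,2,3\}$. The valuations
$$v^m=Lz_i,\qquad v^k=L(3Nx_i+z_j),\qquad v^l=L(3Nx_j+z_i)$$
define a profile in $\mathcal P$.

Every allocation that gives $i$ to $k$ and $j$ to $l$ has total value exactly $6NL$. Every other allocation has value at most $L(3N+3(N-1))<6NL$. So the allocation $B$ that gives $S$ to $m$, $\{i\}$ to $k$, $\{j\}$ to $l$ and nothing to the others is efficient. Also $v^m(S)=0$.

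Let $(p,A)$ be the final $\varepsilon$-pricing equilibrium on this profile, and let $\pi^r\ge0$ be bidder $r$'s maximum surplus at $p$. The allocation $B$ has at least the value of $A$, and its revenue exceeds that of $A$ by at most $\varepsilon$. Hence
$$\sum_r\big(v^r(B^r)-p^r(B^r)\big)\ \ge\ \sum_r\big(v^r(A^r)-p^r(A^r)\big)-\varepsilon\ \ge\ \sum_r\pi^r-(M+1)\varepsilon .$$
Each term on the left is at most $\pi^r$. It follows that $v^m(S)-p^m(S)\ge-(M+1)\varepsilon$. Since prices ascend,
$$0\le q_L(S)\le p^m(S)\le(M+1)\varepsilon .$$

This bound holds for every $S$ with $|T\setminus S|\ge2$. Restrict $q_L/q_L(T)$ to these bundles and $T$. As $L\to\infty$, the restrictions converge to the indicator of $T$. The restrictions of members of $U$ form a finite-dimensional linear space, which is closed. This proves (8).

To count independent functions, we use the code of Varshamov and Tenengolts (1965). Classify the $2^N-N-1$ sets of size at least two by the sum of their elements modulo $N+1$. Some class $\mathcal T$ has at least $2^N/(N+1)-1$ members.

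If $T,T'\in\mathcal T$ are distinct and $|T'|\le|T|$, then $|T\setminus T'|\ge2$. Otherwise $T\setminus T'=\{i\}$, and $T'\setminus T$ is empty or a singleton $\{j\}$. The sums would then differ by $i$ or by $i-j$, and neither is divisible by $N+1$.

By (8), $h_T(T')=0$ for all such pairs. When $\mathcal T$ is ordered by size, the matrix $(h_T(T'))$ is therefore triangular with unit diagonal. Hence $\dim U\ge|\mathcal T|$.

Finally, $h_{\mathcal N}$ vanishes on all bundles of size at most $N-2$. By Möbius inversion, its multilinear coefficients of degree at most $N-2$ vanish. It is nonzero, so its degree is at least $N-1$. ∎

**Proof of Theorem 4.2.** In Q4, every nonempty proper subset of $T$ belongs to $\Delta$ and is disjoint from the bid. By minimality it belongs to $K$, so the update is well defined. While the clock runs, $\mathcal N$ is settled and $\emptyset$ is unsettled.

*Form of the prices.* The first prices are zero. Raising $\tau$ lowers no price, and enlarging $K$ only replaces some zero prices by nonnegative ones. Thus the clock's prices ascend.

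For $T\in K$ put $\hat u_T=u_T$. For $T\in\Delta\setminus K$ put $\hat u_T=\tau+\sum_{R\in K}|u_R|$. Define
$$q=\sum_{T\in\Delta}\hat u_T\Big(1-\prod_{i\in T}(1-x_i)\Big)\in V_\Delta,\qquad c=\sum_{T\in\Delta}\hat u_T-\tau .$$
Then $q(S)-c=\tau-\sum_{T\in\Delta:\,T\cap S=\emptyset}\hat u_T$. This equals $\tau-\ell(S)$ when $S$ is settled, and is at most zero otherwise. Taking $S=\emptyset$ gives $c\ge0$. So the quoted prices are the coupon prices $\max\{q-c,0\}$.

*Property (E1).* Let the bidder be truthful from the start, and let $\ell$ denote her true loss function. We prove the following by induction.

- (a) The recorded coefficients are those in (1).
- (b) Every unsettled bundle has loss at least $\tau-\frac12$.
- (c) $\tau\le v(\mathcal N)$.

All three hold initially, since monotonicity makes losses nonnegative. By (a), a settled bundle $S$ has surplus $v(\mathcal N)-\max\{\ell(S),\tau\}$. The best surplus among settled bundles is therefore $v(\mathcal N)-\tau$, attained at $\mathcal N$. An unsettled bundle $S$ has surplus $v(\mathcal N)-\ell(S)$.

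Suppose that the bid is settled. The maximum surplus is then $v(\mathcal N)-\tau$, so every unsettled bundle has loss at least $\tau$. This gives (b) after the update. The bid is nonempty, so a truthful bidder has positive surplus. Thus $\tau<v(\mathcal N)$. Both numbers are multiples of $1/2$, so (c) holds after the update.

Suppose instead that the bid $S$ is unsettled. Comparing it with $\mathcal N$ gives $\ell(S)\le\tau$. Let $T$ be the set chosen in Q4. The bundle $\mathcal N\setminus T$ is unsettled and contains $S$. By (b) and monotonicity,
$$\tau-\tfrac12\le\ell(\mathcal N\setminus T)\le\ell(S)\le\tau .$$
Losses are integers, so $\ell(\mathcal N\setminus T)=\lfloor\tau\rfloor$. By (1), this loss is $\sum_{\emptyset\ne T'\subseteq T}u_{T'}$. The recorded value of $u_T$ is therefore correct, and (a) is preserved. Conditions (b) and (c) remain true because $\tau$ is unchanged and no bundle becomes unsettled.

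By (c), at most $2\bar v$ rounds raise $\tau$. At most $|\Delta|$ rounds enlarge $K$. So the clock stops within $2\bar v+|\Delta|$ rounds. By (a), its output is $\ell(\emptyset)-\ell(S)=v(S)$.

*Property (E2).* If the clock runs forever, then $K$ is eventually constant. All later bids are settled, and $\tau\to\infty$. The prices of all settled bundles then tend to infinity, which contradicts truthful bidding.

The clock is exact, so Lemma 3.1 gives conclusions (i) and (ii). Under truthful bidding, the closing round quotes $v$, which is a coupon price with $c=0$. By (c), every earlier price of $S$ is at most $\max\{v(\mathcal N)-\ell(S),0\}=v(S)$. Prices therefore ascend in the closing round as well. ∎

**Proof of Theorem 4.3.** The items are $a$, $b$ and the four cells of a $2\times2$ grid. Let $y_{ij}$ be the indicator of cell $(i,j)$, and write $x\vee y=x+y-xy$. There are two bidders called 1 and 2, two row bidders $R_1,R_2$, and two column bidders $C_1,C_2$. For $\alpha,\beta\in\{0,1\}$ and $\rho,\kappa\in\{2,4\}$, their valuations are

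$$\begin{aligned}
v^1&=3x_a+\alpha x_b(1-x_a),\\
v^2&=3x_b+\beta x_a(1-x_b),\\
v^{R_i}&=100\,y_{i1}y_{i2}+\rho\,\big[(x_b\vee y_{i1})+(x_b\vee y_{i2})\big],\\
v^{C_j}&=100\,y_{1j}y_{2j}+\kappa\,\big[(x_a\vee y_{1j})+(x_a\vee y_{2j})\big].
\end{aligned}$$

All of these are monotone, integer-valued and graphical.

Given nonnegative anonymous prices, call $a$ *cheap* if some bundle containing $a$ but not $b$ costs at most 1. Define cheapness of $b$ symmetrically. We use the following facts and their mirror images.

1. *If $a$ is cheap, bidder 1's demand set does not depend on $\alpha$.* Her maximum surplus is at least 2, while bundles without $a$ are worth at most 1. All bundles with $a$ are worth 3.

2. *If $a$ is cheap, a column bidder's demand set does not depend on $\kappa$.* Her maximum surplus is at least $2\kappa-1>\kappa$. A bundle on which her bracketed term is at most 1 does not contain her whole column, so it is worth at most $\kappa$ and is not demanded. On all other bundles, $\kappa$ contributes the constant $2\kappa$.

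3. *If $b$ is not cheap, bidder 1's demand set does not depend on $\alpha$.* The parameter affects only bundles that contain $b$ but not $a$. These cost more than 1, so they have negative surplus.

While both items are cheap, facts 1 and 2 and their mirror images show that all sixteen profiles give the same reports. The first round in which some item is not cheap, if there is one, is therefore the same for all profiles and has the same prices. The family of profiles is symmetric under exchanging $a$ with $b$, bidder 1 with bidder 2, and rows with columns. So we may assume that $b$ is not cheap in that round. Prices ascend, so $b$ is never cheap again.

Whether or not such a round exists, in every round either $a$ is cheap or $b$ is not. By facts 1 and 3, the transcript does not depend on $\alpha$, and neither does the outcome.

Set $\rho=4$, $\kappa=2$ and $\beta=0$. Apart from the terms with coefficient 100, the valuations total at most 30. Every row meets every column, so at most two of those terms can be collected. An efficient allocation, with or without bidder 2, therefore gives both rows to their row bidders or both columns to their column bidders. Those two bidders gain nothing further from $a$ or $b$. For each of the others, $\{a,b\}$ is worth at most the sum of the values of its two items.

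If the columns are assigned, they yield 208. Item $b$ adds at most 8 and item $a$ at most 3, so the total is at most 219.

If the rows are assigned, they yield 216. The best use of $a$ is to give it to a column bidder, which adds 4. The best use of $b$ is to give it to bidder 2, which adds 3. In her absence, $b$ goes to bidder 1 and adds $\alpha$. Therefore
$$W(\mathcal M)=223,\qquad W(\mathcal M\setminus\{2\})=220+\alpha .$$

Bidder 2's VCG payoff is $3-\alpha$. Her valuation and the auction's outcome are the same for $\alpha=0$ and $\alpha=1$, so the auction fails to produce a VCG outcome on at least one of these two profiles. ∎
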